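# Efficiency bounds for generalized impulse responses under dependent innovations: a logarithmic horizon threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how precisely generalized impulse responses, which define multi-horizon Granger causality, can be estimated when the innovations are not assumed independent. The model is a non-explosive vector autoregression with dynamic misspecification of order $T^{-1/2}$. Its innovations are a stationary, geometrically mixing martingale difference sequence with more than eight moments. The horizon $h$ obeys a growth condition, which is $h/T\to0$ for ordinary impulse responses.

The answer changes at $h_*=\log T/\{2\log(1/\gamma)\}$, where $\gamma^j$ bounds the order of the predictability of an innovation from those $j$ or more periods later. We construct a corrected two-stage estimator whose Wald tests are uniformly valid without mean independence or HAC estimation. Suppose the innovation process has a regular score, and lags up to about $h_*$ have negligible weight in the target. The estimator then attains the bound of an oracle who knows the entire innovation law, including its nonlinear serial dependence. In stable systems the weight condition holds for $h\ge(1+\eta)h_*$, for any $\eta>0$.

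The threshold is sharp. For $h\le(1-\eta)h_*$, the uncorrected two-stage estimator is efficient among uniformly valid procedures at i.i.d. laws with finite Fisher information, however non-Gaussian they are.

**Keywords.** Generalized impulse response; multi-horizon causality; two-stage estimation; efficiency bound.

**JEL classification:** C12; C14; C32.

## 1. Introduction

Causality in the sense of Granger (1969) compares one-step forecasts. Dufour and Renault (1998) carried the comparison to every horizon and expressed non-causality as zero restrictions on the coefficients of a multi-horizon projection. These generalized impulse responses (GIRs) include the usual impulse response of Sims. They can be estimated by iterating a fitted vector autoregression (VAR), or by least squares at each horizon (Jordà, 2005; Dufour, Pelletier and Renault, 2006).

Dufour and Wang (2024) proposed a third method, which uses VAR residuals as instruments. It is often more precise than the least squares projection. If each innovation is mean independent of all the others, it also avoids heteroskedasticity and autocorrelation consistent (HAC) covariance estimation. Their comparison leaves open how much precision a robust method can achieve, particularly at the long horizons that motivate it.

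We study this question for locally misspecified, non-explosive VARs with geometrically mixing martingale difference innovations. Section 2 states the moment and horizon conditions. The paper makes three contributions.

First, we correct the two-stage estimator with nonlinear functions of distant future residuals. The correction never raises the asymptotic variance. The resulting Wald tests are valid uniformly over the model, with no independence, symmetry or mean independence assumption. They need no high-level condition on the sample moment matrix.

Second, we find and attain the efficiency bound at long horizons for innovation processes with a regular score. The bound is the two-stage covariance formula with one change: in the forecast error, each innovation is replaced by its projection on the scores of the innovation process. Knowing the innovation law would not lower the bound. The projection equals the innovation only for i.i.d. Gaussian processes.

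Third, we show where long horizons begin. At i.i.d. laws with finite Fisher information we obtain the exact bound whenever a narrow band of lags around $h_*$ has negligible weight. Lags below $h_*$ carry only their least squares information, while lags above it carry the full Fisher information. Below $h_*$, weak nonlinear dependence in the innovations can imitate the non-Gaussian evidence for a linear effect. Above $h_*$, the permitted dependence is too small to do so.

*Relevant literature*—Our model extends that of Dufour and Wang (2024) by the local misspecification used by Schorfheide (2005) and Montiel Olea, Plagborg-Møller, Qian and Wolf (2024). Uniform inference for projections was developed by Montiel Olea and Plagborg-Møller (2021). Xu (2026) shows that projections with many lags are semiparametrically efficient at a given horizon under classical assumptions. Lusompa (2023) and Guo, Wang and Xu (2026) gain precision from linear restrictions of a finite-order VAR. Our gain has a different source.

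Adaptation to an unknown density is classical for independent errors (Bickel, 1982; Kreiss, 1987; Drost, Klaassen and Werker, 1997). Our correction is related to the moment constructions of Newey (1988) and Im and Schmidt (2008). For dependent innovations, Hodgson (2000) uses the marginal density under symmetry, and Kuersteiner (2002) derives optimal linear instruments. To our knowledge, adaptation to the whole law of a dependent innovation process at long horizons, and the threshold for it, have not been established in this literature.

*Outline*—Section 2 presents the framework. Sections 3 and 4 construct the estimator and test. Section 5 states the results, Section 6 compares efficiencies, and Section 7 concludes. Proofs are in the appendices.

## 2. Framework

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_r$ for the $L^r$ norm. Coefficient sequences have norms $|\cdot|_1$ and $|\cdot|_2$, and inner product $\langle X,Y\rangle=\sum_k\operatorname{tr}(X_k'Y_k)$. The symbol $[z^j]$ extracts a power series coefficient. The standard normal distribution function is $\mathsf N$, with upper $\alpha$-quantile $z_\alpha$.

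### 2.1. Model and parameter space

Fix $K$ and $p$. We observe $K$-vectors $y_1,\dots,y_T$ satisfying

$$
\Phi(L)y_t=u_t+\sum_{k=1}^{t-1}a_ku_{t-k},\qquad \Phi(z)=I-\sum_{j=1}^p\Phi_jz^j, \tag{2.1}
$$

with $y_t=0$ for $t\le0$. The matrices $a_k$ describe dynamics that the VAR omits. Let $x_t=(y_t',\dots,y_{t-p+1}')'$, and let $F$ be the companion matrix.

Fix constants $C_0<\infty$, $\nu>8$ and $0<\gamma\le\gamma_0<1$.

**Assumption 2.1 (Innovations).** The process $(u_t)_{t\in\mathbb Z}$ is strictly stationary, with covariance matrix $\Sigma$, and:

1. $E[u_t\mid u_s,s<t]=0$, $E[u_tu_t'\mid u_s,s<t]\succeq I/C_0$, and $E|u_t|^\nu\le C_0$;
2. its strong mixing coefficients satisfy $\alpha_u(j)\le C_0\gamma_0^j$;
3. $\lambda(j):=E\big|E[u_0\mid u_j,u_{j+1},\dots]\big|\le C_0\gamma^j$ for $j\ge1$.

After enlarging the constants, the first two conditions imply the third for some $\gamma$. We state it separately because its rate determines the threshold

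$$
h_*=\frac{\log T}{2\log(1/\gamma)}.
$$

Mean independence would give $\lambda\equiv0$.

Put $\Psi(z)=\Phi(z)^{-1}(I+a(z))$, and let $\psi_j$ be the first row of $\Psi_j$. The GIRs at horizon $h$ are the coefficients of $(\sum_{j\ge0}\Psi_{h+j}z^j)\Psi(z)^{-1}$. Let $\beta_h\in\mathbb R^{Kp}$ stack the first rows of the first $p$ coefficients. With $H=h+p-1$,

$$
\beta_h'\bar\Psi=(\psi_h,\dots,\psi_H), \tag{2.2}
$$

where $\bar\Psi$ is block upper triangular with $(i,j)$ block $\Psi_{j-i}$.

The target is $\theta=R\beta_h$, where $R$ has full row rank $r$. Non-causality at horizon $h$ implies $\theta=0$ when $R$ selects the $p$ lags of the candidate cause.

Write $\psi^{<h}(z)=\sum_{j<h}\psi_jz^j$. If $\Psi$ is replaced by $\Psi^X=\Psi(I+X)$, with $X_0=0$, then

$$
(\beta_h^X-\beta_h)'\bar\Psi^X=\big([z^h]\psi^{<h}X,\dots,[z^H]\psi^{<h}X\big). \tag{2.3}
$$

To see this, let $\beta(z)$ be the polynomial of degree $p-1$ whose coefficients are the blocks of $\beta_h'$. By (2.2), $(e_1'-z^h\beta(z))\Psi(z)$ agrees with $\psi^{<h}(z)$ up to degree $H$. Multiplying by $I+X$ gives (2.3).

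The derivative of $\theta$ therefore defines *lag weights* $B_k$ through

$$
\sum_{k=1}^HB_k\operatorname{vec}X_k=R(\bar\Psi')^{-1}\big([z^h]\psi^{<h}X,\dots,[z^H]\psi^{<h}X\big)'. \tag{2.4}
$$

Set

$$
\mathbf B=\sum_kB_kB_k',\qquad \kappa_T=|\mathbf B^{-1/2}R|\,|\psi^{<h}|_2\sqrt{h/T}.
$$

**Definition 2.1 (Parameter space).** Fix a positive sequence $\varrho_T\to0$. A sequence of coefficients $(\Phi,a)$, horizons, matrices $R$ and innovation laws is *admissible* if Assumption 2.1 holds and:

1. $|F|\le C_0$, and $F$ has spectral radius at most $1+C_0/T$;
2. $|a|_2=O(T^{-1/2})$;
3. $\kappa_T+|a|_1=O(\varrho_T)$.

Uniform validity means validity along every admissible sequence. Repeated and complex unit roots and cointegration are allowed.

Since $\kappa_T\ge c\sqrt{h/T}$, admissibility requires $h/T\to0$. Appendix B.1 shows that $\kappa_T$ has exactly this order for Sims' responses, and for every $R$ in uniformly stable systems. In general $\kappa_T\le C|\psi^{<h}|_2\sqrt{h/T}$. Thus $\kappa_T\to0$ for every $R$ if $h^2/T\to0$ in I(1) systems, or if $h^4/T\to0$ in I(2) systems.

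### 2.2. The two-stage method

Let $n=T-H-\bar m$, where $\bar m$ is defined in Section 3. Fit the VAR by least squares on dates $1,\dots,n$. Compute residuals $\hat u_t$ through date $T$, set $\hat u_t=0$ for $t\le0$, and put $\hat\Sigma=n^{-1}\sum_{s\le n}\hat u_s\hat u_s'$.

The two-stage estimate $\tilde\beta_h$ solves

$$
\sum_{s=1}^n\hat u_s\,(y_{1,s+l+h}-\beta'x_{s+l})=0,\qquad l=0,\dots,p-1. \tag{2.5}
$$

These are the moment conditions of Dufour and Wang (2024), summed in their reordered form over the first-stage dates.

## 3. Identification and estimation

Enumerate, in a fixed order, the functions

$$
\cos\Big(\sum_{|i|\le m}\omega_i'u_i\Big),\qquad \sin\Big(\sum_{|i|\le m}\omega_i'u_i\Big),\qquad m\ge0,\quad \omega_i\in\mathbb Q^K.
$$

We use the first $q$ functions of this dictionary. Their largest half-width $m$ is $\bar m$. For a function $f$, write $f_t=f(u_{t-m},\dots,u_{t+m})$, and let $\nabla_if_t$ be its gradient in $u_{t+i}$.

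Choose a cutoff $k_0$ with $k_0-h_*\to\infty$. The default is

$$
k_0=\lceil h_*+\sqrt{h_*}\rceil. \tag{3.1}
$$

The choice $k_0=\lceil\log^2T\rceil$ requires no knowledge of $\gamma$.

Beyond $k_0$, the covariance of $u_s$ with $f_{s+k}$ is $o(T^{-1/2})$. This supplies additional moment conditions, which we must make insensitive to first-stage error. For a $K\times K$ matrix $X$, put

$$
D_{k,i}(X)=E\big[\{(\nabla_if_k)'Xu_0\}u_0'\big].
$$

For $k_0<k\le H$, define the row vector

$$
C_{s,k}(f)=\Big\{(f_{s+k}-Ef_0)u_s'-\sum_{|i|\le m}D_{k,i}\big(u_{s+k+i}u_s'\Sigma^{-1}\big)\Big\}\Sigma^{-1}. \tag{3.2}
$$

Set $C_{s,k}(f)=0$ for $k\le k_0$. The two terms in braces respond alike to a small linear filter applied to the innovations. Their difference can therefore serve as a control variate.

## 4. Regression score function and statistical inference

Define

$$
U_{s,k}=\begin{cases}u_su_{s-k}'\Sigma^{-1},&k\le k_0/2,\\ u_{s+k}u_s'\Sigma^{-1},&k>k_0/2.\end{cases}
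$$

Short-lag products are dated by their later innovation, in the spirit of Xu (2026). Long-lag products are dated by their earlier innovation, as in Dufour and Wang (2024). This makes the following score functions asymptotically serially uncorrelated:

$$
\zeta_s^0=\sum_kB_k\operatorname{vec}U_{s,k},\qquad
\zeta_s^1=\Big(\sum_kB_k\operatorname{vec}\{e_jC_{s,k}(f)\}\Big)_{f,\ j\le K}.
$$

The second vector stacks $qK$ vectors of length $r$.

Let $\Omega_{ij}=\operatorname{Cov}(\zeta_s^i,\zeta_s^j)$ and $\Omega_0=\Omega_{00}$. Put

$$
\Lambda=\Omega_{01}\big(\Omega_{11}+q^{-1}I_{qK}\otimes\Omega_0\big)^{-1},\qquad
\Omega=\operatorname{Var}(\zeta_s^0-\Lambda\zeta_s^1). \tag{4.1}
$$

The feasible versions use $\hat u_t$, $\hat\Sigma$, and weights $\hat B_k$ computed from $\hat\Psi=\hat\Phi^{-1}$. Replace $Ef_0$ by the sample mean of $\hat f_t$, and the expectation in $D_{k,i}$ by an average over $s\le n$. Use $\hat\Omega_{ij}=n^{-1}\sum_s\hat\zeta_s^i\hat\zeta_s^{j\prime}$ to compute $\hat\Lambda$.

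The corrected two-stage estimate and its covariance estimate are

$$
\hat\theta=R\tilde\beta_h-\hat\Lambda\,\frac1n\sum_{s=1}^n\hat\zeta_s^1,\qquad
\hat\Omega=\frac1n\sum_{s=1}^n(\hat\zeta_s^0-\hat\Lambda\hat\zeta_s^1)(\hat\zeta_s^0-\hat\Lambda\hat\zeta_s^1)'. \tag{4.2}
$$

## 5. Asymptotic results

### 5.1. Uniform inference

**Proposition 5.1.** There is a sequence $\bar q_T\to\infty$, depending only on the fixed constants, $(\varrho_T)$, the cutoff sequence and the dictionary, with the following property. For $1\le q\le\bar q_T$ and along every admissible sequence,

$$
\sqrt T\,\Omega^{-1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,I_r),\qquad
\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}\xrightarrow{p}I_r.
$$

Hence $T(\hat\theta-\theta)'\hat\Omega^{-1}(\hat\theta-\theta)\xrightarrow{d}\chi_r^2$. Moreover,

$$
\sqrt T\,\Omega_0^{-1/2}(R\tilde\beta_h-\theta)\xrightarrow{d}N(0,I_r),\qquad \Omega\preceq\Omega_0.
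$$

See Appendix B.2. In particular, any fixed $q$ is valid. For the efficiency results below, $q\to\infty$ with $q\le\bar q_T$.

### 5.2. The bound at long horizons

We express efficiency through the power of tests.

**Definition 5.1.** Positive definite matrices $V_T$ are a *lower bound* at an admissible sequence if the following holds. For all nonzero $w_T\in\mathbb R^r$ and every $\vartheta>0$, there is an admissible alternative, with the same $\Phi,h,R$, such that

$$
\frac{\sqrt T\,w_T'(\theta^{\rm alt}-\theta)}{(w_T'V_Tw_T)^{1/2}}\to\vartheta,
$$

and, for all $\alpha\in(0,1)$ and all tests $\phi_T$,

$$
\limsup E\phi_T\le\alpha\quad\Longrightarrow\quad\limsup E^{\rm alt}\phi_T\le\mathsf N(\vartheta-z_\alpha). \tag{5.1}
$$

Letting $\alpha\downarrow0$ shows that these alternatives are contiguous. Now take any estimator whose $t$-ratios are asymptotically standard normal along every admissible sequence. If its covariance estimate is asymptotically equivalent to a nonrandom $\tilde V_T$, then

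$$
\tilde V_T\succeq(1-o(1))V_T, \tag{5.2}
$$

because otherwise a one-sided $t$-test would violate (5.1).

We call $V_T$ the *efficiency bound* if it is a lower bound and $V_T^{-1/2}\Omega V_T^{-1/2}\to I_r$. The estimator (4.2) then attains it.

**Assumption 5.1 (Regular score).** There is a function $\ell_0\in L^\nu$ of the innovation process such that

$$
E[\nabla_0G]=E[\ell_0G] \tag{5.3}
$$

for every $m$ and every smooth, compactly supported $G(u_{-m},\dots,u_m)$. In addition,

$$
\|\ell_0-E[\ell_0\mid u_{-m},\dots,u_m]\|_\nu=O(m^{-3}).
$$

Thus $\ell_0$ is the location score of $u_0$ given all other innovations. Let $\ell_t$ be its shift by $t$.

Let $u_t^*$ be the $L^2$ projection of $u_t$ on the closed linear span of the entries of all the $\ell_s$. Put $e_t^*=\sum_{j<h}\psi_ju^*_{t+h-j}$, and let $\Gamma^*$ be the covariance matrix of $(e_0^*,\dots,e_{p-1}^*)'$. Define

$$
\Omega_*=R(\bar\Psi')^{-1}(\Gamma^*\otimes\Sigma^{-1})\bar\Psi^{-1}R'. \tag{5.4}
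$$

**Proposition 5.2 (Adaptation to the innovation law).** Consider an admissible sequence whose innovation law is fixed and satisfies Assumption 5.1. If

$$
\sum_{k\le k_0}|\mathbf B^{-1/2}B_k|^2\to0, \tag{5.5}
$$

then $\Omega_*$ is the efficiency bound. The alternatives in Definition 5.1 can be chosen with the same innovation law, so the bound also applies when that law and $\Phi$ are known.

See Appendix B.3. Appendix B.1 verifies (5.5) in two cases:

1. for every $R$, if $|F^j|\le C\rho^j$ with $\rho<1$ fixed and $h-k_0\to\infty$;
2. for Sims' responses, with any admissible roots, if $h/k_0\to\infty$.

### 5.3. Sharpness of the threshold

In the next result the innovations happen to be independent, but procedures must remain valid under Assumption 2.1.

**Proposition 5.3 (The threshold).** Consider an admissible sequence whose innovations are i.i.d. with a fixed density $\mathsf p$. Suppose that $\sqrt{\mathsf p}$ has a square integrable weak gradient, $\Sigma\succ I/C_0$, and $E|u_0|^\nu<C_0$. Let $J$ be the Fisher information matrix for location, and use the cutoff (3.1). If

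$$
\sum_{|k-h_*|\le\sqrt{h_*}+1}|\mathbf B^{-1/2}B_k|^2\to0, \tag{5.6}
$$

then the efficiency bound is

$$
\Omega_\dagger=\sum_{k\le h_*}B_k(\Sigma^{-1}\otimes\Sigma)B_k'+\sum_{k>h_*}B_k(\Sigma^{-1}\otimes J^{-1})B_k'. \tag{5.7}
$$

In particular, if $h\le(1-\eta)h_*$ for some $\eta>0$, the bound is the two-stage covariance $\Omega_0$.

See Appendix B.4.

## 6. Efficiency comparisons

Under (5.5), the two-stage covariance is asymptotically equivalent to (5.4) with $u$ in place of $u^*$. The possible gain is therefore governed by $u-u^*$.

**Corollary 6.1.** Suppose the conditions of Proposition 5.2 hold, and put $J=E\ell_0\ell_0'$.

1. We have $u^*=u$ if and only if the innovations are i.i.d. Gaussian.
2. Suppose the innovations are i.i.d., or their law is unchanged by reversing the sign of any one $u_t$. Then $u_t^*=J^{-1}\ell_t$. For $K=r=1$, this gives $\Omega/\Omega_0\to1/(\Sigma J)$.

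See Appendix B.5. Three scalar examples illustrate the results, with the constants of Assumption 2.1 chosen large enough.

*A stable autoregression.* For i.i.d. Laplace innovations, $\Sigma J=2$. The bound equals the two-stage variance for $h\le(1-\eta)h_*$. It is half that variance for $(1+\eta)h_*\le h=o(T)$.

*A random walk.* With $p=1$ and $a=0$, every $B_k$ equals one, so (5.6) always holds. At an i.i.d. law,

$$
\frac{\Omega_\dagger}{\Omega_0}=\min(1,h_*/h)+\frac{1-\min(1,h_*/h)}{\Sigma J}+o(1).
$$

*Leverage.* Let $u_t=\sigma(u_{t-1})\varepsilon_t$ with i.i.d. standard normal $\varepsilon_t$. Take $\sigma$ smooth, strictly decreasing, bounded above and away from zero, with bounded derivative. Mean independence fails because $E[u_0u_1^2]<0$. The chain is uniformly ergodic, and $\ell_0$ is a function of $(u_{-1},u_0,u_1)$ with all moments. Propositions 5.1 and 5.2 therefore apply, without any model for $\sigma$.

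## 7. Conclusion

Under the conditions above, the information available for robust GIR inference changes at a horizon of order $\log T$. Below the threshold, non-Gaussianity at an i.i.d. law cannot be exploited without losing uniform validity. Beyond it, a corrected two-stage estimator does as well as an oracle who knows the innovation law.

Several questions remain. We have not determined the bound for dependent innovations when short lags carry weight, or the bound inside the band (5.6). The growth rate $\bar q_T$ is not explicit. The theory is asymptotic and omits deterministic terms, and finite-sample performance has not been studied here.

## References

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* 13, 691–696.

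Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. *Annals of Statistics* 25, 786–817.

Dufour, J.-M., Pelletier, D. and Renault, É. (2006). Short run and long run causality in time series: inference. *Journal of Econometrics* 132, 337–362.

Dufour, J.-M. and Renault, É. (1998). Short run and long run causality in time series: theory. *Econometrica* 66, 1099–1125.

Dufour, J.-M. and Wang, E. (2024). Simple robust two-stage estimation and inference for generalized impulse responses and multi-horizon causality. arXiv:2409.10820.

Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*. Birkhäuser.

Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 424–438.

Guo, J., Wang, E. and Xu, K.-L. (2026). Intentionally overidentifying local projections. arXiv:2610.13269.

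Hallin, M., van den Akker, R. and Werker, B. J. M. (2015). On quadratic expansions of log-likelihoods and a general asymptotic linearity result. In *Mathematical Statistics and Limit Theorems*. Springer.

Hodgson, D. J. (2000). Unconditional pseudo-maximum likelihood and adaptive estimation in the presence of conditional heterogeneity of unknown form. *Econometric Reviews* 19, 175–206.

Im, K. S. and Schmidt, P. (2008). More efficient estimation under non-normality when higher moments do not depend on the regressors, using residual augmented least squares. *Journal of Econometrics* 144, 219–233.

Jordà, Ò. (2005). Estimation and inference of impulse responses by local projections. *American Economic Review* 95, 161–182.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Annals of Statistics* 15, 112–133.

Kuersteiner, G. M. (2002). Efficient IV estimation for autoregressive models with conditional heteroskedasticity. *Econometric Theory* 18, 547–583.

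Lusompa, A. (2023). Local projections, autocorrelation, and efficiency. *Quantitative Economics* 14, 1199–1220.

Montiel Olea, J. L. and Plagborg-Møller, M. (2021). Local projection inference is simpler and more robust than you think. *Econometrica* 89, 1789–1823.

Montiel Olea, J. L., Plagborg-Møller, M., Qian, E. and Wolf, C. K. (2024). Double robustness of local projections and some unpleasant VARithmetic. arXiv:2405.09509.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics* 38, 301–339.

Schorfheide, F. (2005). VAR forecasting under misspecification. *Journal of Econometrics* 128, 99–136.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Conference on Learning Theory*.

Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. *Journal of Multivariate Analysis* 16, 54–70.

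Volkonskii, V. A. and Rozanov, Y. A. (1959). Some limit theorems for random functions I. *Theory of Probability and Its Applications* 4, 178–197.

Xu, K.-L. (2026). Local projection based inference under general conditions. Manuscript, Indiana University.

## A. Appendix: Lemmas

Throughout this appendix the sequence is admissible and $q$ is fixed. The constants $c,C$ and $\bar\gamma<1$ may change between lines but do not depend on $T$. The matrix $\bar\Psi$ and its inverse are bounded.

A *local process* of half-width $m$ is a centered process $X_t=x(u_{t-m},\dots,u_{t+m})$ in $L^\nu$. For centered variables, the Wick products are ${:}X{:}=X$, ${:}XY{:}=XY-E[XY]$, and

$$
{:}XYZ{:}=XYZ-XE[YZ]-YE[XZ]-ZE[XY]-E[XYZ].
$$

A *Wick form* of degree $j\le3$ is a finite sum $\sum c(t_1,\dots,t_j)\,{:}X^1_{t_1}\cdots X^j_{t_j}{:}$ of products of scalar local processes, with nonrandom $c$.

**Lemma A.1 (Moments).** Let $Q_1,\dots,Q_j$ be Wick forms of total degree $D\le8$, with coefficient arrays $c_1,\dots,c_j$ and half-widths at most $m$. Then

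$$
\Big|E\prod_iQ_i\Big|\le C(m+1)^{D-1}\prod_X\|X_0\|_\nu\prod_i|c_i|_2,
$$

where the first product runs over all $D$ process factors.

*Proof.* Davydov's (1968) inequality bounds a covariance across a gap $g$ by $C\alpha_u(g)^{1-1/r_1-1/r_2}\|X\|_{r_1}\|Y\|_{r_2}$. A joint cumulant vanishes if its arguments split into two independent groups. Compare each moment in a cumulant with its value under independence across the largest gap $g$ between dates. This bounds a cumulant of order $l\le8$ by

$$
C\bar\gamma^{(g-2m)_+}\prod\|X_0\|_\nu. \tag{A.1}
$$

Its absolute sum over the $l-1$ relative dates is at most $C(m+1)^{l-1}\prod\|X_0\|_\nu$.

The diagram formula (Giraitis and Surgailis, 1986) writes the expectation of a product of Wick products as a sum of products of cumulants. The sum runs over partitions in which no block lies within a single Wick product.

Fix a partition and the relative dates within each block. One free date per block remains, and it occurs in at least two of the arrays $c_i$. Repeated Cauchy–Schwarz bounds the sum over these dates by $\prod_i|c_i|_2$. Summing over relative dates and partitions completes the proof. ∎

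**Lemma A.2 (Score functions).** Let $\zeta_s=\zeta_s^-+\zeta_s^+$, where

$$
\zeta_s^-=\sum_{1\le k\le k_0/2}u_s'M_ku_{s-k},\qquad
\zeta_s^+=\sum_X\sum_{k>k_0/2}u_s'M_{k,X}X_{s+k}.
$$

Here $X$ ranges over a fixed number of scalar local processes with bounded half-widths and $L^\nu$ norms. Suppose the coefficients are bounded in $\ell^2$ and vanish beyond lag $2H$. Unless $\zeta^-=0$, suppose also that processes other than coordinates of $u$ occur only at lags above $k_0$. If $n/T\to1$, then:

1. $n^{-1}\sum_{s\le n}\zeta_s^2-E\zeta_0^2\xrightarrow{p}0$;
2. the law of $n^{-1/2}\sum_{s\le n}(\zeta_s-E\zeta_0)$ approaches $N(0,\operatorname{Var}\zeta_0)$ in bounded Lipschitz distance;
3. $\operatorname{Var}\zeta_s^+$ changes by $o(1)$ when its factor $u_s$ is replaced by an independent copy.

*Proof.* Write $\zeta_s=u_s'A_s$. Lemma A.1 gives $\|A_s\|_8\le C$, so $\zeta_s^2$ is bounded in $L^{2+\eta}$ for some $\eta>0$. It depends on a window of length $O(H)$. By Davydov's inequality its average has variance $O(H/n)$, which proves (1). The same inequality, applied across the gap of length at least $k_0/2-m$, proves (3).

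For (2), we first show that

$$
\sum_{j\ne0}|\operatorname{Cov}(\zeta_0,\zeta_j)|\to0. \tag{A.2}
$$

The process $\zeta^-$ is a martingale difference sequence, so it is serially uncorrelated. For two terms of $\zeta^+$ and $j\ge1$, suppressing coordinates,

$$
\operatorname{Cov}(u_0X_k,u_jY_{j+l})=\operatorname{cum}(u_0,X_k,u_j,Y_{j+l})+E[u_0Y_{j+l}]\,E[X_ku_j].
$$

By (A.1), the right side is absolutely summable over $j,k,l\ge1$. Its tail over $k,l>k_0/2$ tends to zero.

For a cross term and $j\ne0$,

$$
\operatorname{Cov}(u_0u_{-k},u_jY_{j+l})=\operatorname{cum}(u_0,u_{-k},u_j,Y_{j+l})+E[u_{-k}u_j]\,E[u_0Y_{j+l}].
$$

The cumulants again form a vanishing tail. The last product is zero unless $j=-k$. It is then zero if $Y$ is a coordinate of $u$, since $l>k$. Otherwise $l-k>k_0/2$, and these products sum to $O(k_0\bar\gamma^{k_0/2})$. The coefficients are bounded, so (A.2) follows.

Split the dates into $g$ blocks of nearly equal length, separated by gaps of length $4H+2m+\lceil\sqrt T\rceil$. Choose $g\to\infty$ with $g(H+\sqrt T)/T\to0$. By Lemma A.1, the normalized centered sum over the gaps vanishes in $L^2$, and each normalized centered block sum has fourth moment $O(g^{-2})$.

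The joint characteristic function of the block sums differs from the product of their characteristic functions by at most $16g\,\alpha_u(\lceil\sqrt T\rceil)$ (Volkonskii and Rozanov, 1959). By (A.2), their variances sum to $\operatorname{Var}\zeta_0+o(1)$. Lyapunov's theorem gives (2). ∎

Define $b$ by $I+b(z)=\hat\Phi(z)\Psi(z)$. Then

$$
\hat u_t=u_t+\delta_t,\qquad \delta_t=\sum_{j=1}^{t-1}b_ju_{t-j},\qquad \hat\Psi=\Psi(I+b)^{-1}.
$$

**Lemma A.3 (First stage).** Up to degree $T$, we have $b=\sum_{i=0}^{K^2p}\xi_ib^{(i)}$ with $\xi_i=O_p(1)$. The series $b^{(i)}$ are nonrandom, have no constant term, and satisfy $|b^{(i)}|_2\le CT^{-1/2}$.

*Proof.* Put $d=Kp$. Let $G_j$ consist of the first $K$ columns of $F^j$, and let $\Gamma_l=\sum_{j<l}G_jG_j'$. This matrix is nonsingular for $l\ge p$.

*Step 1: growth of $\Gamma_l$.* We claim that

$$
\Gamma_l\preceq C(l/k)^{2d}\Gamma_k,\qquad d\le k\le l\le T. \tag{A.3}
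$$

Put $k'=\lfloor k/d\rfloor$ and $M=F^{k'}$. Newton interpolation of $z^i$ at the eigenvalues of $M$, with multiplicity, gives $M^i=\sum_{j<d}c_{ij}M^j$. The divided difference of order $j$ is a sum of $\binom ij$ monomials of degree $i-j$ in the eigenvalues. These monomials are bounded when $ik'\le T$, so $|c_{ij}|\le C(i+1)^{d-1}$. Cauchy–Schwarz now gives

$$
\Gamma_l\preceq\sum_{i\le l/k'}M^i\Gamma_{k'}(M^i)'\preceq C(l/k)^{2d-1}\Gamma_{dk'},
$$

which proves (A.3).

*Step 2: the sample moment matrix when $a=0$.* We use a block small-ball argument in the manner of Simchowitz et al. (2018). Let $V=\sum_{t\le n}x_{t-1}x_{t-1}'$. Fix a large integer $g$, set $k=\lfloor(n-1)/(2g)\rfloor$, and form $g$ consecutive blocks of length $2k$.

In each block, let $x_t^\circ$ be $x_t$ minus its conditional mean at the start of the block. Call the block good if the conditional expectation of the average of $|\Gamma_k^{-1/2}x_t^\circ|^4$ over its second half is at most $\sqrt g$. The unconditional expectation is bounded, by (A.3) and Lemma A.1. Thus at least half the blocks are good with probability $1-O(g^{-1/2})$.

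Fix $v$ with $v'\Gamma_kv=1$. Let $Z$ be the average of $(v'x_t)^2$ over the second half of a good block, and let $\mu$ be the corresponding average of squared conditional means. Conditionally on the past,

$$
EZ\ge\mu+1/C_0,\qquad EZ^2\le8(\mu^2+\sqrt g).
$$

The Paley–Zygmund inequality gives $Z\ge1/(2C_0)$ with conditional probability at least $c/\sqrt g$. Whether a block is good is known at its start. Hence the probability that at least half the blocks are good and $v'Vv<k/(2C_0)$ is at most $e^{-c\sqrt g}$.

By (A.3) and Markov's inequality, $\tilde V=k^{-1}\Gamma_k^{-1/2}V\Gamma_k^{-1/2}$ has norm at most $g^{2d+2}$ with probability $1-O(g^{-1})$. Take a net of the unit sphere with mesh $cg^{-d-1}$. Its size is polynomial in $g$, so a union bound gives $\tilde V\succeq cI$ outside an event whose probability tends to zero as $g\to\infty$. By (A.3), $V\succeq cg^{-2d-1}T\Gamma_T$ outside that event. With $D_T=(T\Gamma_T)^{1/2}$, we obtain

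$$
D_TV^{-1}D_T=O_p(1). \tag{A.4}
$$

*Step 3: general $a$.* Up to degree $T-1$, $|D_T^{-1}G|_2^2=d/T$. Misspecification adds the filter $G(L)a(L)u_t$ to $x_t$. By Young's inequality, its expected sum of squares after scaling by $D_T^{-1}$ is at most $C|a|_1^2\to0$. Hence (A.4) still holds.

The martingale $\sum_tu_tx_{t-1}'D_T^{-1}$ is bounded in $L^2$, because $\|D_T^{-1}x_t\|_4\le CT^{-1/2}$. Also $E\sum_t|\sum_{k<t}a_ku_{t-k}|^2\le C$. By Cauchy–Schwarz and (A.4), the least squares coefficient error $\Delta$ satisfies $\Delta D_T=O_p(1)$. Finally,

$$
b(z)=a(z)-z(\Delta D_T)D_T^{-1}G(z)(I+a(z)).
$$

Take $\xi_0=1$, and let the other $\xi_i$ be the entries of $\Delta D_T$. ∎

Write $X_k=\mathcal O_j(\rho_k)$ if $|X_k|\le\Xi Y_k$, where $\Xi=O_p(1)$ does not depend on $k$ and $\|Y_k\|_j\le C\rho_k$. Define

$$
\bar U_k=\frac1n\sum_su_{s+k}u_s'\Sigma^{-1},\qquad
\tilde a_k=\frac1n\sum_s\hat u_{s+k}\hat u_s'\hat\Sigma^{-1},\qquad
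\bar C_k=\frac1n\sum_sC_{s,k}(f).
$$

**Lemma A.4 (Estimated innovations).** We have $\|\bar U_k\|_2+\|\bar C_k\|_2\le CT^{-1/2}$, and

$$
\tilde a_k-b_k=\bar U_k+\mathcal O_1(T^{-1}),\qquad 1\le k\le H+\bar m, \tag{A.5}
$$

$$
\frac1n\sum_s\hat C_{s,k}(f)=\bar C_k+\mathcal O_1(T^{-1}+T^{-1/2}\bar\gamma^k),\qquad k_0<k\le H. \tag{A.6}
$$

The root mean squares over $s$ of $\hat U_{s,k}-U_{s,k}$ and $\hat C_{s,k}-C_{s,k}$ are $\mathcal O_1(T^{-1/2})$, when terms involving presample innovations are omitted.

*Proof.* For $k>k_0$, $|EC_{s,k}|\le C\lambda(k-m)=o(T^{-1/2})$. The first assertion follows from this and Lemma A.1.

Lemmas A.1 and A.3 give $T^{-1}\sum_t|\delta_t|^4=O_p(T^{-2})$. Hence $\hat\Sigma-\Sigma$, the mean of $\hat u_s$, and the error in the sample mean of $\hat f_t$ are all $O_p(T^{-1/2})$. Since $\nabla f$ is bounded and Lipschitz, Hölder's inequality and Lemma A.1 also give

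$$
\hat D_{k,i}-D_{k,i}=\mathcal O_2(T^{-1/2}),\qquad \max_k|\hat D_{k,i}|=O_p(1). \tag{A.7}
$$

The root mean square assertions follow from these bounds by Hölder's inequality.

Let $f$ be a dictionary function or a coordinate of $u$, and put $f_t^c=f_t-Ef_0$. Taylor's theorem gives, uniformly in $k$,

$$
\frac1n\sum_s(\hat f_{s+k}-Ef_0)\hat u_s'=\frac1n\sum_sf^c_{s+k}u_s'+\mathrm I_k+\mathrm{II}_k+O_p(T^{-1}),
$$

where

$$
\mathrm I_k=\frac1n\sum_sf^c_{s+k}\delta_s',\qquad
\mathrm{II}_k=\frac1n\sum_{s,i}\{(\nabla_if_{s+k})'\delta_{s+k+i}\}u_s'.
$$

Both terms are linear in $b$. By Lemma A.3, it suffices to treat nonrandom $b$ with $|b|_2\le CT^{-1/2}$.

The term $\mathrm I_k$ is a Wick form with coefficient norm $O(T^{-1})$, plus a mean of order $T^{-1/2}\bar\gamma^k$.

The entries of $\mathrm{II}_k$ are finite sums of scalar expressions

$$
\frac1n\sum_{s,t}b_{s+k+i-t}X_{s+k}u_tu_s,
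$$

with $X$ bounded. Split $X$ into its mean and its centered part, and expand in Wick products. There are four kinds of term.

- The quadratic and cubic forms have coefficient norm at most $Cn^{-1/2}|b|_2=O(T^{-1})$.
- Pairing $u_t$ with $X_{s+k}$ or with $u_s$ leaves a linear form with $n$ coefficients of size $O(n^{-1}T^{-1/2})$. Its coefficient norm is $O(T^{-1})$.
- Pairing $X_{s+k}$ with $u_s$ leaves $O(\bar\gamma^k)$ times an average of the $\delta_t$. Its $L^2$ norm is $O(T^{-1/2}\bar\gamma^k)$.
- In the expectation, the terms with $t=s$ give $D_{k,i}(b_{k+i})$. The others are third cumulants, with total $O(T^{-1/2}\bar\gamma^k)$ by (A.1).

Therefore

$$
\mathrm I_k+\mathrm{II}_k=\sum_iD_{k,i}(b_{k+i})+\mathcal O_1(T^{-1}+T^{-1/2}\bar\gamma^k).
$$

For a coordinate function, $X$ is constant and $u$ is white noise, so the terms containing $\bar\gamma^k$ vanish. Stacking coordinates, the leading term is $b_k\Sigma$. This proves (A.5).

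For a dictionary function, (A.5) and (A.7) give

$$
\hat D_{k,i}(\tilde a_{k+i})=D_{k,i}(b_{k+i}+\bar U_{k+i})+\mathcal O_1(T^{-1}).
$$

The terms in $b$ thus cancel in the feasible version of (3.2). Estimating $Ef_0$ and $\Sigma$ adds $\mathcal O_1(T^{-1})$. This proves (A.6). ∎

**Lemma A.5 (Estimated weights).** There are random weights $\check B_k$ such that

$$
R(\tilde\beta_h-\beta_h)=\sum_{k=1}^H\check B_k\operatorname{vec}(\tilde a_k-b_k). \tag{A.8}
$$

Suppose $cI\preceq\mathbf B\preceq CI$. Let $\mathfrak n$ be a random seminorm on weight arrays such that $E\mathfrak n(A)\le\rho|A|_2$ for every nonrandom $A$. Then

$$
\mathfrak n(\hat B-B)+\mathfrak n(\check B-B)=O_p(\rho\kappa_T).
$$

*Proof.* Put $\tilde\Psi_j=n^{-1}\sum_sy_{s+j}\hat u_s'\hat\Sigma^{-1}$. The normal equations give $\sum_sx_{s-1}\hat u_s'=0$, so (2.5) is (2.2) with $\tilde\Psi$ in place of $\Psi$. Iterating the fitted VAR gives, up to degree $H$,

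$$
\tilde\Psi=\hat\Psi(I+\tilde a)=\Psi\{I+(I+b)^{-1}(\tilde a-b)\}.
$$

Now (2.3) gives (A.8). The weights $\check B$ are those of (2.4), with $\bar\Psi$ built from $\tilde\Psi$ and with $\psi^{<h}$ replaced by $\psi^{<h}(I+b)^{-1}$. The weights $\hat B$ use $\hat\Psi$ and the truncation of the same series below degree $h$. In both cases $\bar\Psi^{-1}$ changes by $O_p(T^{-1/2})$.

Up to degree $H$, $|b^{(i)}|_1\le C\sqrt{h/T}$. Expand $(I+b)^{-1}$ in powers of $b$, and each power in monomials in the $\xi_i$. By Young's inequality, the nonrandom series multiplying the monomials of degree $j$ in $\psi^{<h}(I+b)^{-1}$ have total $\ell^2$ norm at most

$$
|\psi^{<h}|_2\big(C\sqrt{h/T}\big)^j.
$$

Restrict to the event on which the $\xi_i$, and $\sqrt T$ times the change in $\bar\Psi^{-1}$, are bounded by $M$. Bound these random scalars by $M$, apply the triangle inequality for $\mathfrak n$, and take expectations term by term. The geometric series is at most $C_M\rho|R|\,|\psi^{<h}|_2\sqrt{h/T}\le C_M\rho\kappa_T$. The event has probability arbitrarily close to one for large $M$. ∎

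## B. Appendix: Proofs

### B.1. Horizon conditions

For $w\in\mathbb R^r$, split $\bar\Psi^{-1}R'w$ into blocks $v_0,\dots,v_{p-1}$. The weight of $w'\theta$ at lag $k$ is the matrix

$$
W_k=\sum_l\psi_{h+l-k}'v_l'\,\mathbf 1\{0\le h+l-k<h\}.
$$

The first rows of $W_h,\dots,W_H$ form a unit triangular system in the $v_l$, with bounded entries. Hence $\mathbf B\succeq cRR'$. For Sims' responses only $v_0$ is nonzero, and $\mathbf B=|\psi^{<h}|_2^2RR'$. This proves the statements about $\kappa_T$ in Section 2.

Lags $k\le k_0$ involve only $\psi_j$ with $h-k_0\le j<h$. In a uniformly stable system, the sum of their squares tends to zero if $h-k_0\to\infty$. This gives the first sufficient condition for (5.5).

For the second, start with $a=0$ and put $d=Kp$. The Cayley–Hamilton theorem for $F^l$ gives

$$
|\psi_j|^2\le C\sum_{i=1}^d|\psi_{j-il}|^2,\qquad 1\le l\le j/d.
$$

Averaging over $l$ yields $|\psi_j|^2\le C|\psi^{<h}|_2^2/h$ for $h/2\le j<h$. Misspecification changes $\psi^{<h}$ by relative $\ell^2$ norm at most $|a|_1$. The sum in (5.5) is therefore $O(k_0/h+|a|_1^2)$. ∎

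### B.2. Proposition 5.1

First fix $q$. The short-lag part of $\zeta_s^0$ and its individual long-lag terms are martingale increments at distinct dates. Assumption 2.1 and Lemma A.1 therefore give $c\mathbf B\preceq\Omega_0\preceq C\mathbf B$. The construction is equivariant under nonsingular transformations of $\theta$, so we may assume $\Omega_0=I$.

For the remainders in (A.5) and (A.6), use the seminorm $\mathfrak n(A)=\sqrt T\sum_k|A_k|Y_k$. By Cauchy–Schwarz, Lemma A.5 applies with

$$
\rho=C\big(\sqrt{H/T}+\bar\gamma^{k_0}\big)\to0.
$$

The remainders are thus negligible with either true or estimated weights.

For the leading terms, use $\mathfrak n(A)=\sqrt T|\sum_kA_k\operatorname{vec}\bar U_k|$ and its analogue for $\bar C_k$. Here $\rho\le C$, by Lemma A.1 and

$$
\sqrt T\sum_{k>k_0}|EC_{s,k}|\le C\sqrt T\,\gamma^{k_0}\to0. \tag{B.1}
$$

So the estimated weights can be replaced by the true ones. Redating the short-lag products adds a Wick form of coefficient norm $O(\sqrt{H/T})$. Consequently,

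$$
\sqrt T\begin{pmatrix}R\tilde\beta_h-\theta\\ n^{-1}\sum_s\hat\zeta_s^1\end{pmatrix}
=\frac1{\sqrt n}\sum_s\begin{pmatrix}\zeta_s^0\\ \zeta_s^1\end{pmatrix}+o_p(1).
$$

By (B.1), Lemma A.2 and the Cramér–Wold device, this vector is asymptotically centered normal with covariance $(\Omega_{ij})$.

Next apply Lemma A.5 to the root mean square over $s$ of $\sum_kA_k\operatorname{vec}U_{s,k}$, and to its analogue for $C_{s,k}$. Again $\rho\le C$. The estimation errors in the last assertion of Lemma A.4, and the presample terms, contribute $O_p(\sqrt{H/T})$. Hence

$$
n^{-1}\sum_s|\hat\zeta_s^i-\zeta_s^i|^2\xrightarrow{p}0.
$$

Lemma A.2(1) gives $\hat\Omega_{ij}-\Omega_{ij}\xrightarrow{p}0$. The ridge term keeps the inverse in (4.1) bounded, so $\hat\Lambda-\Lambda$ and $\hat\Omega-\Omega$ also vanish in probability.

To check that $\Omega$ is nondegenerate, take a unit vector $w$ and put $Y=w'(\zeta_0^0-\Lambda\zeta_0^1)$. By (4.1), $\operatorname{Cov}(\zeta_0^1,Y)=q^{-1}\Lambda'w$. Thus $|\Lambda'w|\le q|\Omega_{11}|^{1/2}\operatorname{sd}(Y)$, and

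$$
1\le\operatorname{sd}(Y)+|\Omega_{11}|^{1/2}|\Lambda'w|\le(1+q|\Omega_{11}|)\operatorname{sd}(Y).
$$

The limit statements follow for fixed $q$.

Completing the square in (4.1) shows that, for every $\Lambda^\circ$,

$$
\Omega\preceq\operatorname{Var}(\zeta_0^0-\Lambda^\circ\zeta_0^1)+q^{-1}\Lambda^\circ\Lambda^{\circ\prime}. \tag{B.2}
$$

Taking $\Lambda^\circ=0$ gives $\Omega\preceq\Omega_0$.

Finally, let $\epsilon_T(j)$ be the supremum of the bounded Lipschitz errors in the asserted limits, over $q\le j$ and all permitted parameter values with $|a|_2\le jT^{-1/2}$ and $\kappa_T+|a|_1\le j\varrho_T$. We have shown that $\epsilon_T(j)\to0$ for each $j$. Choose $\bar q_T\to\infty$ so slowly that $\epsilon_T(\bar q_T)\to0$. ∎

### B.3. Proposition 5.2

*Step 1: the score process.* For a centered stationary process $X$, define

$$
[X]=\sup\Big\{\Big\|\sum_tc_t'X_t\Big\|_2:\ |c|_2\le1\Big\}.
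$$

Let $\ell_t^{(m)}=E[\ell_t\mid u_{t-m},\dots,u_{t+m}]$. Apply Lemma A.1 to the differences $\ell^{(m+1)}-\ell^{(m)}$. Since $\sum_mm^{3/2}m^{-3}<\infty$, we obtain $[\ell]<\infty$ and $[\ell-\ell^{(m)}]\to0$. In the same way, a bilinear Wick form in $(\ell,u)$ has $L^2$ norm at most $C$ times its coefficient norm. For $(\ell-\ell^{(m)},u)$ the constant tends to zero as $m\to\infty$.

By smooth cutoffs, (5.3) extends to smooth functions with bounded gradient. In particular,

$$
E\ell_t=0,\qquad E[\ell_tu_s']=\mathbf 1\{t=s\}I.
$$

Let $\mathcal J$ be the covariance operator of $\ell$ on $\ell^2(\mathbb Z;\mathbb R^K)$. It is bounded, and the last identity and Cauchy–Schwarz give $\mathcal J\succeq I/|\Sigma|$.

The spectral density of $\ell$ is the uniform limit of those of $\ell^{(m)}$, so it is continuous. By Fejér's theorem, $\mathcal J^{-1}$ is a norm limit of banded block Toeplitz operators. The projection equations give

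$$
u^*=\mathcal J^{-1}\ell,
$$

with covariance operator $\mathcal J^{-1}$.

If $W$ is the weight array of $w'\theta$, then (5.4) becomes

$$
w'\Omega_*w=\langle W,\mathcal J^{-1}W\Sigma^{-1}\rangle, \tag{B.3}
$$

where $\mathcal J^{-1}$ acts on columns. In particular, $c\mathbf B\preceq\Omega_*\preceq C\mathbf B$.

*Step 2: attainment.* Normalize $\Omega_0=I$, and put $g=u-u^*$. By Step 1, $g$ is a limit of local processes in the seminorm $[\cdot]$.

On each window, the dictionary has dense span in $L^\nu$. Indeed, an element of the dual space that annihilates it defines a finite signed measure with zero Fourier transform. Hence, given $\eta>0$, there is a finite combination

$$
g_t^\circ=\sum_fd_f(f_t-Ef_0),\qquad d_f\in\mathbb R^K,\qquad [g-g^\circ]\le\eta.
$$

Let $\Lambda^\circ$ have blocks $d_{f,j}I_r$. Its norm does not depend on $T$ or $q$, and

$$
\zeta_s^0-\Lambda^\circ\zeta_s^1=\sum_kB_k\operatorname{vec}\Big\{U_{s,k}-\sum_fd_fC_{s,k}(f)\Big\}.
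$$

By (5.5), lags $k\le k_0$ contribute $o(1)$ in $L^2$. By mixing, $D_{k,i}(X)\to E[\nabla_if_0]'X\Sigma$ geometrically. Up to $o(1)$ in $L^2$, the display therefore equals

$$
\sum_{k>k_0}B_k\operatorname{vec}(u^\circ_{s+k}u_s'\Sigma^{-1}),\qquad
u_t^\circ=u_t-g_t^\circ+\sum_iE\Big[\frac{\partial g_0^\circ}{\partial u_i'}\Big]u_{t+i}.
$$

By (5.3), and because $g$ is orthogonal to all scores,

$$
E[\partial g_0^\circ/\partial u_i']=E[g_0^\circ\ell_i']=E[(g_0^\circ-g_0)\ell_i'].
$$

The Toeplitz operator with these coefficients has norm at most $\eta[\ell]$. Thus $[u^\circ-u^*]\le C\eta$.

Lemma A.2(3) and (B.3) now give

$$
\operatorname{Var}(\zeta_0^0-\Lambda^\circ\zeta_0^1)\preceq\Omega_*+(C\eta+o(1))I.
$$

Use (B.2), let $T\to\infty$, and then let $\eta\downarrow0$. We obtain $\Omega\preceq(1+o(1))\Omega_*$.

*Step 3: the alternatives.* Scale $w$ so that $|W|_2=1$. Put

$$
\sigma^2=w'\Omega_*w,\qquad c^\circ=\mathcal J^{-1}W\Sigma^{-1}/\sigma.
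$$

By (B.3), $\langle W,c^\circ\rangle=\sigma$ and $\langle c^\circ,\mathcal Jc^\circ\Sigma\rangle=1$. Let $c$ be the restriction of $c^\circ$ to $k_0/2<k\le2H$. Condition (5.5) and banded approximation of $\mathcal J^{-1}$ give $|c-c^\circ|_2\to0$.

Keep $\Phi$ and the innovation law fixed, and set

$$
\Psi^\vartheta=\Psi(I+\vartheta T^{-1/2}c). \tag{B.4}
$$

Since $T^{-1/2}|c|_1\le C\sqrt{h/T}$, the array $\mathbf B^{-1/2}B$ changes by $O(\kappa_T)$ in $\ell^2$. The series $a$ changes by $O(T^{-1/2})$ in $\ell^2$ and by $O(\kappa_T)$ in $\ell^1$. So the alternative is admissible. By (2.3),

$$
\sqrt T\,w'(\theta^\vartheta-\theta)/\sigma\to\vartheta.
$$

*Step 4: the power bound.* The sample is an invertible linear function, not depending on $\vartheta$, of

$$
v^\vartheta=(I+\vartheta T^{-1/2}c(L))u,
$$

with presample terms omitted from the filter. Put $c^\vartheta=(I+\vartheta T^{-1/2}c)^{-1}c$ and

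$$
S_\vartheta=T^{-1/2}\sum_{t\le T}\ell_t'\sum_{k<t}c_k^\vartheta u_{t-k}.
$$

The inner sum does not involve $u_t$. For smooth compactly supported $\phi$, the chain rule and (5.3) therefore give

$$
E\phi(v^{\vartheta_2})-E\phi(v^{\vartheta_1})=\int_{\vartheta_1}^{\vartheta_2}E[\phi(v^\vartheta)S_\vartheta]\,d\vartheta. \tag{B.5}
$$

Both sides integrate $\phi$ against finite signed measures, so (B.5) holds for every bounded measurable $\phi$.

The variable $S_\vartheta$ is a bilinear Wick form in $(\ell,u)$, and $|c^\vartheta-c|_2=O(\sqrt{h/T})$. By Step 1, it is bounded in $L^2$, uniformly for bounded $\vartheta$.

Replace $c^\vartheta$ by $c$, discard the terms with $t-k>T-2H$, and replace $\ell$ by $\ell^{(m)}$. The total $L^2$ error vanishes as $T\to\infty$ and then $m\to\infty$. Lemma A.2 applies to the remaining sum, whose variance approaches $\langle c,\mathcal Jc\Sigma\rangle\to1$. Thus $S_\vartheta\xrightarrow{d}Z\sim N(0,1)$.

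Let $\pi_T(\vartheta)$ be the power function of a test of asymptotic level $\alpha$. By (B.5), these functions are equi-Lipschitz on bounded intervals. Let $\pi$ be a subsequential limit. For every real $x$,

$$
E[\phi_TS_\vartheta]\le x\pi_T(\vartheta)+E(S_\vartheta-x)_+.
$$

Pass to the limit in (B.5) and minimize over $x$. Almost everywhere on $\{0<\pi<1\}$,

$$
\pi'\le\inf_x\{x\pi+E(Z-x)_+\}=\mathsf N'(\mathsf N^{-1}(\pi)).
$$

Hence $\mathsf N^{-1}(\pi)$ has derivative at most one there. Since $\pi(0)\le\alpha$, we get $\pi(\vartheta)\le\mathsf N(\vartheta-z_\alpha)$.

This proves that $\Omega_*$ is a lower bound. Proposition 5.1 and (5.2) give $\Omega\succeq(1-o(1))\Omega_*$. Together with Step 2, this completes the proof. ∎

### B.4. Proposition 5.3

*Step 1: attainment.* Let $\ell=-\nabla\mathsf p/\mathsf p$. Approximate $g(u)=u-J^{-1}\ell(u)$ in $L^2$ by a centered combination $g^\circ$ of dictionary functions of half-width zero.

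Independence gives $D_{k,0}(X)=E[\nabla f]'X\Sigma$ exactly. Also $E[\partial g^\circ/\partial u']=E[(g^\circ-g)\ell']$. The variable $u_t^\circ$ of Appendix B.3 is therefore arbitrarily close to $J^{-1}\ell(u_t)$ in $L^2$.

Terms at different lags are uncorrelated. Those with $k\le k_0$ have covariance $\Sigma^{-1}\otimes\Sigma$, and the corrected ones have covariance arbitrarily close to $\Sigma^{-1}\otimes J^{-1}$. By (B.2) and (5.6), $\Omega\preceq(1+o(1))\Omega_\dagger$.

*Step 2: the linear alternative.* Let $k_1=\lfloor h_*-\sqrt{h_*}\rfloor$. Put $V_k=\Sigma$ for $k\le k_1$ and $V_k=J^{-1}$ otherwise. For a scalar target with $|W|_2=1$, define

$$
\sigma^2=\sum_k\operatorname{tr}(W_k'V_kW_k\Sigma^{-1}),\qquad c_k=V_kW_k\Sigma^{-1}/\sigma.
$$

Then $\sigma^2=w'\Omega_\dagger w+o(1)$, $\langle W,c\rangle=\sigma$, and

$$
\sum_k\operatorname{tr}(c_k'V_k^{-1}c_k\Sigma)=1. \tag{B.6}
$$

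Use the filter (B.4). As before, it satisfies the conditions on the coefficients and produces the required change in the target. This time we also change the innovation law.

*Step 3: the alternative innovation law.* Choose a bounded function $\chi:\mathbb R^K\to\mathbb R^K$ with $E\chi(u_0)=0$ and $E[u_0\chi(u_0)']=I$. By truncating, centering and rescaling $u_0$, we can make $E\chi\chi'$ arbitrarily close to $\Sigma^{-1}$.

Define

$$
\mu_t^S=\vartheta T^{-1/2}\sum_{k\le k_1}c_ku_{t-k},\qquad
\mu_t^L=\vartheta T^{-1/2}\sum_{k>k_1}c_ku_{t-k},
$$

$$
\tau_t=\mu_t^S\,\mathbf 1\{|\mu_t^S|\le T^{-1/2}\log T\}.
$$

Let $u$ be the Markov chain of order $k_1$ in which $u_t+\tau_t$ has conditional density

$$
\mathsf p(v)\{1+\tau_t'\chi(v)\}.
$$

This is a density for large $T$, and its mean is $\tau_t$. Thus $u$ is a martingale difference sequence. Its conditional covariance and $\nu$-th moment converge uniformly to those of $\mathsf p$, so Assumption 2.1(1) holds for large $T$.

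Every transition law is within total variation distance $\epsilon=CT^{-1/2}\log T$ of $\mathsf p$, because $E|\ell|$ and $E|\chi|$ are finite. Couple two copies of the chain maximally at each step, starting from arbitrary pasts. In each block of $k_1$ dates they agree throughout with conditional probability at least $1-2k_1\epsilon$. After such a block they agree forever.

A stationary version therefore exists, and we use it. Disagreement at some date $j$ or later requires failure in each of the first $\lceil j/k_1\rceil$ blocks. Its uniform mixing coefficients satisfy

$$
\varphi(j)\le(2k_1\epsilon)^{\lceil j/k_1\rceil}.
$$

Since $T^{-1/2}=\gamma^{h_*}$,

$$
2k_1\epsilon\,\gamma^{-k_1}\le C(\log T)^2\gamma^{\sqrt{h_*}}\to0.
$$

Hence $\varphi(j)\le o(1)\gamma^j$, uniformly in $j\ge1$. Because $\alpha_u(j)\le\varphi(j)$ and $\lambda(j)\le C\varphi(j)E|u_0|$, the rest of Assumption 2.1 holds. The alternative is admissible.

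*Step 4: the likelihood ratio.* By the same coupling, starting the chain from zeros changes the law of the sample by at most $2k_1\epsilon\to0$ in total variation. We may therefore omit all presample terms.

The sample is equivalent to $v_t=u_t+\mu_t^S+\mu_t^L$, $t\le T$. Under the alternative, $v_t$ has conditional density $\mathsf p_{\xi_t}$, where

$$
\mathsf p_{(x,y)}(v)=\mathsf p(v-y)\{1+x'\chi(v-y)\},\qquad
\xi_t=(\tau_t,\ \mu_t^L+\mu_t^S-\tau_t).
$$

This family is differentiable in quadratic mean at zero, with score $(\chi',\ell')'$. Denote its information matrix by $\mathcal I$.

We use the standard likelihood expansion for predictable local parameters (Swensen, 1985; Hallin, van den Akker and Werker, 2015), combined with the martingale central limit theorem. In the form needed here, it says the following. Suppose the family is differentiable in quadratic mean, the $v_t$ are i.i.d. with density $\mathsf p$, and the $\xi_t$ are predictable with

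$$
\max_t|\xi_t|\xrightarrow{p}0,\qquad \sum_t|\xi_t|^2=O_p(1),\qquad \sum_t\xi_t'\mathcal I\xi_t\xrightarrow{p}s^2.
$$

Then $\sum_t\log(\mathsf p_{\xi_t}/\mathsf p)(v_t)\xrightarrow{d}N(-s^2/2,s^2)$.

To verify these conditions, write $u=(I+\vartheta T^{-1/2}c(L))^{-1}v$. Then $\mu^S$ and $\mu^L$ are linear filters of the i.i.d. sequence $v$. Their coefficients differ from those in Step 3 by $o(T^{-1/2})$ in $\ell^2$, and their fourth moments are $O(T^{-2})$.

This gives the first two conditions and $E\sum_t|\mu_t^S-\tau_t|^2=O(\log^{-2}T)$. The leading filters are $H$-dependent, with $H=o(T)$, and use disjoint lags. Chebyshev's inequality therefore yields

$$
\sum_t\xi_t'\mathcal I\xi_t=\vartheta^2\Big\{\sum_{k\le k_1}\operatorname{tr}(c_k'E[\chi\chi']c_k\Sigma)+\sum_{k>k_1}\operatorname{tr}(c_k'Jc_k\Sigma)\Big\}+o_p(1).
$$

Apply the expansion along subsequences on which the expression in braces converges. By (B.6), that expression is within $C|E\chi\chi'-\Sigma^{-1}|$ of one. Now let $\chi$ vary slowly enough with $T$ that $E\chi\chi'\to\Sigma^{-1}$ while admissibility and the normal approximation are preserved. The log likelihood ratio then converges to $N(-\vartheta^2/2,\vartheta^2)$, and the Neyman–Pearson lemma gives (5.1).

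Thus $\Omega_\dagger$ is a lower bound. Step 1 and (5.2) show that it is attained. If $h\le(1-\eta)h_*$, then $H<k_1-1$ eventually, so (5.6) holds and $\Omega_\dagger=\Omega_0$. ∎

### B.5. Corollary 6.1

If $u^*=u$, equality of covariance operators gives $\mathcal J^{-1}=I\otimes\Sigma$. Hence $\ell_t=\Sigma^{-1}u_t$. Applying (5.3) to complex exponentials shows that each joint characteristic function $\varphi_u$ satisfies

$$
\nabla_{\omega_t}\varphi_u=-\Sigma\omega_t\,\varphi_u.
$$

The innovations are therefore i.i.d. Gaussian. The converse is immediate.

The score is unique, since the functions in (5.3) determine finite signed measures on the path space. Under independence, $\ell_t$ depends only on $u_t$. Under sign invariance, it is odd in $u_t$ and even in every other innovation. In either case the scores are serially uncorrelated, so $u_t^*=J^{-1}\ell_t$.

By (5.5) and Lemma A.2(3), $\Omega_0$ is asymptotically equivalent to (5.4) with $u$ in place of $u^*$. When $K=1$, these two processes are white noises with variances $\Sigma$ and $1/J$. The variance ratio follows. ∎
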